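\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Nearly linear Kolmogorov superpositions]{Approximate Kolmogorov Superpositions with Nearly Linear Inner Functions and Super-Algebraic Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct approximate Kolmogorov superpositions on $[0,1]^d$ whose inner functions are strictly increasing polynomials, independent of the target and arbitrarily close to linear functions in an analytic norm. With one fixed sequence of inner functions near the identity and $N$ summands, every $\alpha$-H\"older function is approximated with error $O(\exp(-\alpha e^{c\sqrt{\ln N\ln\ln N}}))$ for each $c<1$. This improves the rate $O(N^{-\alpha})$ obtained by Song, Cheng, Toscano and Wang for superpositions of the same form, whose inner derivatives grow with $N$. If each variable has its own inner functions, then $6d^2(2d-1)$ summands give any prescribed accuracy, with all Kolmogorov maps arbitrarily close to a single coordinate. The price is large outer functions, and we prove that it cannot be avoided.
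\end{abstract}

\maketitle

\section{Introduction}

The work of Kolmogorov and Arnold on Hilbert's 13th problem culminated in the following theorem \cite{Kol}. \emph{For $d\ge2$ there are $\psi_{p,q}\in C([0,1])$ such that, with $N=2d+1$, each $f\in C([0,1]^d)$ equals}
\begin{equation}\label{KA}
\sum_{q=1}^{N}g_q\circ\Psi_q(\bs x),\qquad \Psi_q(\bs x)=\sum_{p=1}^d\psi_{p,q}(x_p),
\end{equation}
\emph{for suitable continuous $g_q$.} We call $\psi_{p,q}$ the \emph{inner functions}, $g_q$ the \emph{outer functions} and $\Psi_q$ the \emph{Kolmogorov maps}. In the version developed by Sprecher, Lorentz and Kahane (see \cite{Kah} and \cite[Chapter~17]{LGM}), the variables share their inner functions:
\begin{equation}\label{Lor}
\sum_{q=1}^{N}g_q\circ\sum_{p=1}^d\lambda_p\psi_q(x_p).
\end{equation}
The inner functions in \eqref{KA} can be made Lipschitz \cite{Fri}. They cannot be made $C^1$, since superpositions with finitely many fixed $C^1$ maps are nowhere dense \cite{VH}.

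This obstruction led to the study of approximate versions \cite{Kur,IP}, and Demb and Sprecher \cite{DS} asked how far the Kolmogorov maps in such versions can be smoothed. Song, Cheng, Toscano and Wang \cite[Theorem~4.1]{SCTW} answered with explicit superpositions $f_N$ of the form \eqref{Lor}, built from $C^2$ functions with strictly increasing $\psi_q$. They proved that
\begin{equation}\label{old}
|f(\bs x)-f(\bs y)|\le c_\alpha\|\bs x-\bs y\|_2^\alpha
\quad\Longrightarrow\quad
\|f-f_N\|_\infty\le C_d\,c_\alpha N^{-\alpha},\qquad 0<\alpha\le1.
\end{equation}
The smoothness is not uniform in $N$. Their $\psi_q$ have slope $O(N^{1-d})$ on most of $[0,1]$, while in small gaps $\psi_q'$ and $\psi_q''$ reach the orders $N$ and $N^3$. Staircases also underlie the more recent constructions of Dzhenzher \cite{Dzh} and of Cheng, Wang and Wang \cite{CWW}. The latter reach arbitrary accuracy with $d+1$ neurons and a discontinuous activation.

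Uniformity is the real difficulty. If the derivatives may blow up, then smoothing the exact theorem already gives any accuracy on a H\"older ball with $2d+1$ terms. The standard uniformly smooth alternative is to take linear $\Psi_q$, that is, ridge functions. Their optimal order for Lipschitz targets on a ball is only $N^{-1/(d-1)}$, even if the directions depend on $f$ and the outer functions are of unrestricted size; see Maiorov \cite{Mai} and \cite[Theorems~1.1 and~1.2]{GSSV}.

Our aim is to show that arbitrarily small analytic perturbations of a \emph{single} linear map surpass both this barrier and \eqref{old}. For a real polynomial $u$ put $\|u\|_*=\max\{|u(z)|:z\in\mathbb C,\ |z|\le2\}$, so that by Cauchy's estimate
\begin{equation}\label{cauchy}
|u^{(k)}(x)|\le k!\,\|u\|_*,\qquad x\in[0,1],\ k\ge0.
\end{equation}
For any prescribed $\eta\in(0,1)$, the results are as follows.
\begin{itemize}
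\item[(i)] In the form \eqref{Lor}, there is one sequence of polynomials with $\|\psi_q-\id\|_*<\eta$, independent of $f$ and $N$, for which $N^{-\alpha}$ in \eqref{old} can be replaced, for large $N$, by
\[
\exp\big(-\alpha\,e^{c\sqrt{\ln N\ln\ln N}}\big),\qquad 0<c<1.
\]
This decays faster than $\exp(-(\ln N)^A)$ for every $A$. See Theorem \ref{main1}.
\smallskip
\item[(ii)] In the form \eqref{KA}, the fixed number $N=6d^2(2d-1)$ suffices for every accuracy. The inner functions are strictly increasing polynomials, and each $\Psi_q$ is within $\eta$ of $x_d$, summand by summand, in the norm $\|\cdot\|_*$. See Theorem \ref{main2}.
\smallskip
\item[(iii)] For any maps with these smoothness properties, the sum of the norms of the outer functions must grow, in the worst case, faster than every power of the inverse error. See Proposition \ref{price}.
\end{itemize}

The mechanism differs from that of \cite{Kol,Kah,SCTW}, because none of our maps separates the hypercubes of a grid. The hypercube containing $\bs x$ is recorded in the tiny \emph{differences} between the maps. Oscillating outer functions magnify these differences, and a finite difference removes the part common to all maps. The decoding fails where the oscillating functions turn back, and most of the work goes into cutting off these places with few additional terms.

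Several ingredients are borrowed. The shifted grids go back to \cite{Kol,Kah}. Differentiation with respect to an inner parameter is familiar from \cite{LLPS}. Recovering a value of a polynomial from evaluations along a line with a random parameter is the idea of instance hiding and private information retrieval \cite{BF,CGKS}. Irrational windings were used for encoding in \cite{Yar}.

Section \ref{S2} introduces the shape functions and the rules for perturbing inner functions. Section \ref{S3} separates the hypercubes and constructs the outer functions. Section \ref{S4} contains the main results, the lower bound and some concluding remarks.

\section{Shape functions and perturbations of inner functions}\label{S2}

In this section we first count how many perturbed maps are needed to multiply a superposition by given weights. We then build the periodic shape functions used for decoding.

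Throughout, $d\ge2$, $X=[0,1]^d$, and $\mathcal P$ is the space of real univariate polynomials. We fix positive, rationally independent $\lambda_1,\dots,\lambda_d$ with sum $1$, and write
\[
Lu(\bs x)=\sum_{p=1}^d\lambda_pu(x_p),\qquad
\Sigma(\Psi_1,\dots,\Psi_N)=\Big\{\sum_{q=1}^Ng_q\circ\Psi_q:\ g_q\in C(\R)\Big\}.
\]
Distances between functions on $X$, and between vectors, refer to the maximum norm. In particular, $\omega_f(h)=\sup\{|f(\bs x)-f(\bs y)|:\|\bs x-\bs y\|_\infty\le h\}$. Families of functions may have repeated members.

\begin{definition}[\bf Cost]\label{cost}
The \emph{cost} $\kappa(E)$ of a finite family $E$ in $C(X)$ is the least integer $N\ge1$ with the following property, or $\infty$ if there is none. For every $\psi\in\mathcal P$, every finite $\mathcal G\subset C(\R)$ and every $\varepsilon>0$, there are $\psi_1,\dots,\psi_N\in\mathcal P$ with $\|\psi_q-\psi\|_*<\varepsilon$ such that
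\[
\dist\big(w\,G(L\psi),\ \Sigma(L\psi_1,\dots,L\psi_N)\big)<\varepsilon\qquad\text{for all }w\in E,\ G\in\mathcal G.
\]
We abbreviate $\kappa(\{w\})$ to $\kappa(w)$.
\end{definition}

The same $N$ maps must serve all members of $E$. This is what will make the inner functions independent of the target.

\begin{lemma}\label{rules}
The cost has the following properties.
\begin{itemize}
\item[\rm(i)] Let $E$, $M$ and $K$ be given. Suppose that for all $\psi,\mathcal G,\varepsilon$ there are $\psi_1,\dots,\psi_M\in\mathcal P$ with $\|\psi_k-\psi\|_*<\varepsilon$, and a finite family $F$ with $\kappa(F)\le K$, such that each $w\,G(L\psi)$ with $w\in E$, $G\in\mathcal G$ is within $\varepsilon$ of a function
\[
\sum_{k=1}^M\sum_{v\in F}v\,H_{k,v}(L\psi_k),\qquad H_{k,v}\in C(\R).
\]
Then $\kappa(E)\le MK$.
\item[\rm(ii)] We have $\kappa(1)=1$, and $\kappa(E')\le\kappa(E)$ if $E'\subset\operatorname{span}E$. With $EF=\{wv:w\in E,\,v\in F\}$,
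\[
\kappa(E\cup F)\le\kappa(E)+\kappa(F),\qquad \kappa(EF)\le\kappa(E)\kappa(F).
\]
\item[\rm(iii)] We have $\kappa(Lu)\le2$ for every $u\in C([0,1])$. Hence, for a real polynomial $P$ in $s$ variables, the cost of $P(Lu_1,\dots,Lu_s)$ has a bound depending only on $P$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Only finitely many functions $H_{k,v}$ occur as $w$ and $G$ vary. Apply the definition of $\kappa(F)$ to them at each $\psi_k$, with tolerance $\varepsilon/(M|F|)$. This gives at most $MK$ polynomials within $2\varepsilon$ of $\psi$, and errors below $2\varepsilon$.

(ii) The product rule follows from (i) with $M=\kappa(E)$. The other claims follow directly from the definition.

(iii) Let $\widetilde G$ be a primitive of $G$, and let $\tilde u\in\mathcal P$ be uniformly close to $u$ on $[0,1]$. Then
\begin{equation}\label{quot}
\frac{\widetilde G(L\psi+\tau L\tilde u)-\widetilde G(L\psi)}{\tau}\longrightarrow L\tilde u\cdot G(L\psi)\qquad(\tau\to0)
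\end{equation}
uniformly on $X$. So the pair $\psi$, $\psi+\tau\tilde u$ suffices for small $\tau$. The last claim follows from (ii).
\end{proof}

The decoding rests on a classical identity, whose point is that the base point $\bs z$ is arbitrary.

\begin{lemma}\label{line}
For every polynomial $P$ on $\R^m$ of total degree at most $D$, there are polynomials $P^{[0]},\dots,P^{[D]}$ such that
\[
P(\bs\sigma)=\sum_{k=0}^DP^{[k]}(\bs z+k\bs\sigma)\qquad\text{for all }\bs z,\bs\sigma\in\R^m.
\]
\end{lemma}

\begin{proof}
Let $P_r$ be the homogeneous part of degree $r$. The polynomial $k\mapsto P_r(\bs z+k\bs\sigma)$ has degree at most $r$, and its coefficient of $k^r$ is $P_r(\bs\sigma)$. Its $r$-th forward difference is therefore $r!\,P_r(\bs\sigma)$. Take $P^{[k]}=\sum_{r=k}^D\frac{(-1)^{r-k}}{k!\,(r-k)!}P_r$.
\end{proof}

To use this identity, we must turn translations of one real variable into translations of $\R^m$. The first shape function serving this purpose is a continuous $1$-periodic $T$ with
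\begin{equation}\label{tri}
T(z)=z\qquad\text{for }|z|\le\tfrac14,
\end{equation}
applied to vectors coordinatewise. The second is a pair of vector-valued sawtooth functions, at least one of which is usable at each point. Two suffice however large $m$ is. The argument is in the spirit of hat guessing on bipartite graphs \cite{BHKL}.

\begin{lemma}\label{two}
Let $m,D\ge1$. For $a=1,2$ there are continuous periodic functions $\Lambda_a:\R\to\R^m$ and $\chi_a:\R\to[0,1]$, and integers $s_{a,1}<\dots<s_{a,m}$, such that $\chi_1+\chi_2=1$ and
\begin{equation}\label{shift}
\Lambda_a\Big(y+\sum_{j=1}^mk_js_{a,j}\Big)=\Lambda_a(y)+\bs k\qquad\text{for all }\bs k\in\{0,\dots,D\}^m
\end{equation}
whenever $\chi_a(y)\ne0$.
\end{lemma}

\begin{proof}
Put $M=m(2D+5)$ and $K_1=M^2+1$. List the subsets of $\{1,\dots,K_1\}$ with at most $M$ elements as $S_1,\dots,S_{K_2}$. Choose $2m$ distinct primes $n_{a,j}>\max\{K_1,K_2\}$, where $a=1,2$ and $1\le j\le m$. For $z\in\Z$ let
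\[
A_a(z)=\big\{i\in\{1,\dots,K_a\}:\ i\equiv z+k\ (\mathrm{mod}\ n_{a,j})\text{ for some $j$ and some }|k|\le D+2\big\}.
\]
Then $|A_a(z)|\le M$, so we may define $\gamma_2(z)$ and $\gamma_1(z)$ by
\begin{equation}\label{cuts}
S_{\gamma_2(z)}=A_1(z),\qquad
\gamma_1(z)=\min\Big(\{1,\dots,K_1\}\setminus\bigcup_{i\in A_2(z)}S_i\Big).
\end{equation}
Note that $\gamma_a(z)$ depends only on the residues of $z$ modulo the primes $n_{3-a,j}$ of the other family.

Let the $j$-th coordinate of $\Lambda_a(z)$ be the least nonnegative residue of $z-\gamma_a(z)$ modulo $n_{a,j}$, and interpolate linearly between consecutive integers. By the Chinese remainder theorem, choose $s_{a,j}\equiv1$ modulo $n_{a,j}$ and divisible by the other $2m-1$ primes. Adding multiples of the product of all the primes makes these integers increasing in $j$.

Adding $\sum_jk_js_{a,j}$ to $z$ leaves $\gamma_a(z)$ unchanged and adds $k_j$, modulo $n_{a,j}$, to the $j$-th coordinate of $\Lambda_a(z)$. Hence \eqref{shift} holds at every integer outside the periodic set
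\[
Z_a=\{z\in\Z:\ \gamma_a(z)\equiv z+k\ (\mathrm{mod}\ n_{a,j})\text{ for some $j$ and some }1\le k\le D\}.
\]
By linear interpolation, it holds at every real $y$ outside $F_a=Z_a+[-1,1]$.

Suppose that $z\in Z_1$, $z'\in Z_2$ and $|z-z'|\le2$. Then $\gamma_1(z)\in A_1(z')=S_{\gamma_2(z')}$ and $\gamma_2(z')\in A_2(z)$, contrary to \eqref{cuts}. Thus $\dist(F_1,F_2)\ge1$, and we take $\chi_1(y)=\min\{1,\dist(y,F_1)\}$ and $\chi_2=1-\chi_1$.
\end{proof}

\section{Construction of outer functions and approximate versions}\label{S3}

We now show that all members of a fine partition of unity can be approximated with the same few Kolmogorov maps. The outer functions for a given $f$ are then obtained by sampling.

\subsection{Geometric setup}\label{geo}
Let $J\ge1$ be an integer and $h=1/J$. We use $\nu$ shifted grids, where $\nu=d+1$ except in Subsection \ref{fixedsec} and the proof of Theorem \ref{main2}. For $0\le l<\nu$ put
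\[
\Gamma_l=h\Big(\Z+\frac l\nu\Big),\qquad \delta=\frac h{4\nu}.
\]
Let $\mathcal I_l$ be the set of components of $\{x\in[0,1]:\dist(x,\Gamma_l)\ge\delta\}$. These are at most $J+1$ disjoint compact intervals of length less than $h$. Their $d$-fold products are the \emph{hypercubes of level $l$}.

Our outer functions will be large, so the cut-offs must vanish exactly in the gaps.

\begin{lemma}\label{pou}
There is $C_0=C_0(d,\bs\lambda)$ such that for every $J$ there are $w_0,\dots,w_d\in C(X)$, with $w_l=0$ outside the hypercubes of level $l$, and
\[
\sum_{l=0}^dw_l=1,\qquad\sum_{l=0}^d|w_l|\le C_0,\qquad\sum_{l=0}^d\kappa(w_l)\le C_0.
\]
\end{lemma}

\begin{proof}
Let $\Pi_k(\bs z)=\sum_p\lambda_pz_p^k$ and $\mathcal A=\R[\Pi_1,\dots,\Pi_d]\subset\R[\bs z]$. We first find $V\in\mathcal A$ such that
\begin{equation}\label{V}
V(\bs0)=1,\qquad V(\bs z)=0\ \text{ if some }z_p=1.
\end{equation}
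The only common zero of $\Pi_1,\dots,\Pi_d$ in $\mathbb C^d$ is $\bs0$. Indeed, if $y_1,\dots,y_s$ are the distinct nonzero coordinates of a common zero, then $\sum_i\mu_iy_i^k=0$ for $1\le k\le s$ with weights $\mu_i>0$. For $s\ge1$ this contradicts the invertibility of the Vandermonde matrix.

By the Nullstellensatz, all monomials of degree at least some $M$ lie in the ideal generated by the $\Pi_k$. Taking real parts and homogeneous components, each such monomial equals $\sum_k\Pi_kQ_k$ with real polynomials $Q_k$ of lower degree. By induction, the monomials of degree less than $M$ generate $\R[\bs z]$ as an $\mathcal A$-module. Hence each $z_p$ is integral over $\mathcal A$:
\[
z_p^s+a_1z_p^{s-1}+\dots+a_s=0\qquad\text{for some $s$ and some }a_i\in\mathcal A.
\]
Since $\mathcal A$ is graded, we may keep only the part of degree $s$, so that $a_i$ is homogeneous of degree $i$. Then $1+a_1+\dots+a_s$ equals $1$ at the origin and vanishes when $z_p=1$. The product of these $d$ polynomials satisfies \eqref{V}.

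Next, let $\beta_l:[0,1]\to[0,1]$ be continuous, equal to $1$ where $\dist(x,\Gamma_l)\le\delta$ and to $0$ where $\dist(x,\Gamma_l)\ge2\delta$. Set
\[
V_l(\bs x)=V\big(\beta_l(x_1),\dots,\beta_l(x_d)\big),\qquad w_l=V_l\prod_{i<l}(1-V_i).
\]
By \eqref{V}, $w_l$ vanishes outside the hypercubes of level $l$. The $d+1$ sets $\{\beta_l\ne0\}$ are disjoint, so one of them contains no coordinate of a given $\bs x$, and the corresponding $V_l(\bs x)$ is $1$. Thus $\sum_lw_l=1-\prod_l(1-V_l)=1$. Finally, $w_l$ is a polynomial, depending only on $l$, $d$ and $\bs\lambda$, in the functions $L(\beta_i^k)$, which take values in $[0,1]$. Together with Lemma \ref{rules}(iii), this gives both bounds.
\end{proof}

\subsection{Separation of hypercubes with shared inner functions}
Let $A_1,\dots,A_n\subset[0,1]$ be disjoint compact sets, possibly empty, and let $w\in C(X)$ vanish outside $(\bigcup_jA_j)^d$. We call the $n^d$ functions
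\[
w\,\mathbf 1_{A_{\bs j}},\qquad A_{\bs j}=A_{j_1}\times\dots\times A_{j_d},
\]
the \emph{pieces} of $w$. Take $u\in C([0,1])$ with $u=j$ on $A_j$. By rational independence, $Lu$ takes distinct constant values on the sets $A_{\bs j}$. By Lagrange interpolation, the pieces lie in the span of $\{w(Lu)^k:0\le k<n^d\}$. So they are continuous, and their family costs at most $2^{n^d}\kappa(w)$.

Let $R(n)$ be the least constant such that the family of pieces costs at most $R(n)\kappa(w)$, for all such sets and all such $w$ of finite cost. We have just seen that $R(n)<\infty$. The key fact is the following recursion.

\begin{theorem}\label{rec}
Let $B=(8d)^{d^2}$. For all integers $\ell\ge1$ and $b\ge2$,
\begin{equation}\label{receq}
R(b^\ell)\le C_0\,d\,\ell\,b\,R(B^\ell).
\end{equation}
\end{theorem}

\begin{proof}
Put $m=d\ell$, $D=m(b-1)$ and $\gamma=1/(8Db)$. Let $w$ and $b^\ell$ sets $A_j$ be given. We index the sets by $j\in\{0,\dots,b-1\}^\ell$, so that their products are indexed by $\bs j\in\{0,\dots,b-1\}^m$.

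\smallskip
\emph{Step 1: encoding.} Choose $\bs\xi\in\R^m$ with coordinates linearly independent over the countable field $\mathbb Q(\lambda_1,\dots,\lambda_d)$. The $md$ numbers $\lambda_p\xi_i$ are then rationally independent. By Kronecker's theorem, the line $s\mapsto(s\lambda_1\bs\xi,\dots,s\lambda_d\bs\xi)$ is dense in $(\R^m/\Z^m)^d$. For each $j$, we can therefore choose $s_j\in\R$ so that, for every $p$, the vector $s_j\lambda_p\bs\xi$ is as close as we wish, modulo $\Z^m$, to the vector with $\gamma j$ in its $p$-th block of length $\ell$ and zeros elsewhere. Take $u\in C([0,1])$ with $u=s_j$ on $A_j$. Then
\begin{equation}\label{code}
Lu(\bs x)\,\bs\xi\equiv\bs\sigma_{\bs j}\pmod{\Z^m},\qquad\bs x\in A_{\bs j},
\end{equation}
with vectors $\bs\sigma_{\bs j}$ as close as we wish to $\gamma\bs j$.

Interpolation on the grid $\{\gamma\bs j\}$ by polynomials of degree less than $b$ in each variable is uniquely solvable. This persists under small perturbations of the nodes. So we may assume that $\|\bs\sigma_{\bs j}\|_\infty\le1/(8D)$, and that there are polynomials $P_{\bs j}$ of total degree at most $D$ with $P_{\bs j}(\bs\sigma_{\bs j})=1$ and $P_{\bs j}(\bs\sigma_{\bs i})=0$ for $\bs i\ne\bs j$.

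\smallskip
\emph{Step 2: localization.} Let $\psi,\mathcal G,\varepsilon$ be as in Definition \ref{cost}, and let $\rho>0$. Put $Y=\{0,\frac1{8d},\dots,1-\frac1{8d}\}^m$. Take $J$ so large that every function $\lambda_p\xi_i\psi/\rho$ oscillates by at most $1/(16d)$ on subintervals of $[0,1]$ of length $1/J$. Each $I\in\mathcal I_l$ can then be given a label $(\bs y_1,\dots,\bs y_d)\in Y^d$ such that
\[
\dist\big(\rho^{-1}\lambda_p\psi(x)\,\bs\xi-\bs y_p,\ \Z^m\big)\le\frac1{8d},\qquad x\in I,\ 1\le p\le d.
\]
The number of labels is $(8d)^{md}=B^\ell$, whatever $\rho$ and $b$ are. For each $l$, take the unions of the intervals with equal labels, and form the pieces of the function $w_l$ of Lemma \ref{pou} with respect to these $B^\ell$ sets. The family $F_\rho$ of all these pieces, $0\le l\le d$, satisfies
\begin{equation}\label{Frho}
\sum_{v\in F_\rho}v=1,\qquad\sum_{v\in F_\rho}|v|\le C_0,\qquad\kappa(F_\rho)\le C_0R(B^\ell).
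\end{equation}
Summing over $p$ the $p$-th entry of the label of $x_p$, we find for each $v\in F_\rho$ a vector $\bs y_v\in Y$ with
\begin{equation}\label{loc}
\dist\big(\rho^{-1}L\psi(\bs x)\,\bs\xi-\bs y_v,\ \Z^m\big)\le\tfrac18\qquad\text{whenever }v(\bs x)\ne0.
\end{equation}

\smallskip
\emph{Step 3: decoding.} Define
\[
H_{\bs j,k,\bs y}(t)=P_{\bs j}^{[k]}\big(T(t\bs\xi-\bs y)\big),\qquad0\le k\le D,\ \bs y\in Y.
\]
These finitely many functions are bounded, uniformly continuous and independent of $\rho$. Suppose that $\bs x\in A_{\bs i}$ and $v(\bs x)\ne0$. By \eqref{tri}, \eqref{code} and \eqref{loc}, there is $\bs z$ with $\|\bs z\|_\infty\le1/8$ such that
\[
T\big((\rho^{-1}L\psi(\bs x)+kLu(\bs x))\,\bs\xi-\bs y_v\big)=\bs z+k\bs\sigma_{\bs i},\qquad0\le k\le D.
\]
Lemma \ref{line} and \eqref{Frho} now give the exact identity
\begin{equation}\label{decode}
w\,\mathbf 1_{A_{\bs j}}=\sum_{k=0}^D\sum_{v\in F_\rho}wv\,H_{\bs j,k,\bs y_v}\big(\rho^{-1}L\psi+kLu\big)\qquad\text{on }X.
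\end{equation}
Outside the sets $A_{\bs i}$, both sides vanish because $w$ does.

Replace $u$ in \eqref{decode} by a uniformly close polynomial $\tilde u$. By uniform continuity and the bound on $\sum|v|$, the resulting error is as small as we wish, \emph{uniformly in $\rho$}. Fix $\tilde u$ and put $\psi_k=\psi+k\rho\tilde u$. Multiply by $G(L\psi)$, where $G\in\mathcal G$, and replace this factor by $G(L\psi_k)$ in the $k$-th term. The additional error tends to $0$ with $\rho$, again by \eqref{Frho}, and so does $\|\psi_k-\psi\|_*$. Hence, for small $\rho$, each $w\mathbf 1_{A_{\bs j}}G(L\psi)$ is within $\varepsilon$ of
\[
\sum_{k=0}^D\sum_{v\in F_\rho}wv\,G(L\psi_k)\,H_{\bs j,k,\bs y_v}(L\psi_k/\rho).
\]
Apply Lemma \ref{rules}(i) with $M=D+1\le d\ell b$ and the family $wF_\rho$, whose cost is at most $\kappa(w)C_0R(B^\ell)$. This proves \eqref{receq}.
\end{proof}

\begin{corollary}\label{growth}
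As $s\to\infty$, we have $\ln R(B^{s!})\le\frac12s^2\ln s+O(s^2)$, with a constant depending only on $d$ and $\bs\lambda$.
\end{corollary}

\begin{proof}
For $i\ge2$, take $\ell=(i-1)!$ and $b=B^i$ in \eqref{receq}. This gives
\[
\ln R(B^{i!})\le\ln R(B^{(i-1)!})+i\ln i+i\ln B+\ln(C_0d).
\]
Sum over $2\le i\le s$ and use $R(B)<\infty$.
\end{proof}

\subsection{Separation of hypercubes with a fixed number of maps}\label{fixedsec}
The recursion was needed because the localization \eqref{loc} involves all the variables. When the unperturbed map is $x_d$, the localization involves one variable only, and Lemma \ref{two} replaces the recursion. We say that $\Psi(\bs x)=\sum_p\varphi_p(x_p)$ is \emph{$\eta$-flat} if the $\varphi_p$ are polynomials and
\begin{equation}\label{flat}
\varphi_p'>0\ \text{on }[0,1]\quad(1\le p\le d),\qquad\|\varphi_p\|_*<\eta\quad(p<d),\qquad\|\varphi_d-\id\|_*<\eta.
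\end{equation}

Write $r=d-1$ and $\bs x'=(x_1,\dots,x_r)$, and take $\nu=d$ in Subsection \ref{geo}. A \emph{box of level $l$} is a product of $r$ intervals from $\mathcal I_l$. Choose a smooth $\vartheta:\R\to\R$ with $\vartheta(x)=j/d$ whenever $|x-jh/d|\le\delta$ and $j\in\Z$. Put
\[
v_l(x)=1-e^{2\pi\ii(\vartheta(x)-l/d)},\qquad W_l(\bs x')=\prod_{p=1}^rv_l(x_p),\qquad0\le l<d.
\]
Then $W_l$ vanishes outside the boxes of level $l$. The average of a polynomial of degree less than $d$ over the $d$-th roots of unity is its constant term. Therefore
\begin{equation}\label{W}
\frac1d\sum_{l=0}^{d-1}W_l=1,\qquad|W_l|\le2^{d-1}.
\end{equation}

\begin{theorem}\label{fixed}
Fix $J$, a level $l$, a finite $\mathcal G\subset C(\R)$ and $\varepsilon,\eta\in(0,1)$. There are $M=6d(2d-1)$ maps $\Psi_1,\dots,\Psi_M$, all $\eta$-flat, such that
\[
\dist\big(\re W_l(\bs x')\,\mathbf 1_Q(\bs x')\,G(x_d),\ \Sigma(\Psi_1,\dots,\Psi_M)\big)<\varepsilon
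\]
for every box $Q$ of level $l$ and every $G\in\mathcal G$.
\end{theorem}

\begin{proof}
We drop the index $l$. Let $I_1,\dots,I_n$ be the intervals of this level, from left to right. There are finitely many pairs $(Q,G)$, and each choice below is made for all of them at once.

\smallskip
\emph{Step 1: an exact identity.} Apply Lemma \ref{two} with $m=rn$ and $D=r$, indexing the coordinates by the pairs $(p,j)$ in lexicographic order. Let $u_{a,p}$ be continuous and nondecreasing with $u_{a,p}=s_{a,(p,j)}$ on $I_j$, and set $U_a(\bs x')=\sum_{p\le r}u_{a,p}(x_p)$. Note that $U_a$ is an integer wherever $W\ne0$.

For $Q=I_{j_1}\times\dots\times I_{j_r}$, let $\bs\sigma_Q\in\{0,1\}^m$ have its ones at the positions $(p,j_p)$, and let $P_Q(\bs z)=\prod_{p\le r}z_{(p,j_p)}$. Then $P_Q(\bs\sigma_{Q'})$ is $1$ for $Q'=Q$ and $0$ otherwise. If $\bs x'\in Q'$ and $\chi_a(y)\ne0$, then \eqref{shift} gives
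\[
\Lambda_a(y+kU_a(\bs x'))=\Lambda_a(y)+k\bs\sigma_{Q'},\qquad0\le k\le r.
\]
The functions $H_{Q,a,k}=P_Q^{[k]}\circ\Lambda_a$ are continuous and periodic. By Lemma \ref{line},
\begin{equation}\label{exact}
W(\bs x')\mathbf 1_Q(\bs x')=\sum_{a=1}^2\sum_{k=0}^r\chi_a(y)\,W(\bs x')\,H_{Q,a,k}\big(y+kU_a(\bs x')\big)
\end{equation}
for all $(\bs x',y)\in[0,1]^r\times\R$.

\smallskip
\emph{Step 2: moving $W$ into the arguments.} Let $\zeta=e^{2\pi\ii/(2r+1)}$ and $0<\tau\le1/4$. With the principal argument, define
\[
\theta_\mu(\bs x')=\sum_{p=1}^r\Big(2\arg\big(1+\tau\zeta^\mu v(x_p)\big)+4\tau\|v'\|_\infty x_p\Big),\qquad0\le\mu\le2r,
\]
where the norm is taken over $[0,1]$. Since $\tau|v|\le1/2$, each summand is nondecreasing. We claim that, uniformly in $\bs x'$,
\begin{equation}\label{Wt}
\widetilde W:=\sum_{\mu=0}^{2r}c_\mu e^{\ii\theta_\mu}=W+O(\tau),\qquad c_\mu=\frac{\zeta^{-\mu r}}{(2r+1)\tau^r}.
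\end{equation}
Apart from a factor $1+O(\tau)$ that does not depend on $\mu$, the function $e^{\ii\theta_\mu}$ is the value at $z=\tau\zeta^\mu$ of
\[
\prod_{p=1}^r\frac{1+z\,v(x_p)}{1+\bar z\,\overline{v(x_p)}}.
\]
Expand this product in monomials $z^i\bar z^j$. Those with $i+j>r$ contribute $O(\tau^{r+1})$ to it. Among those with $i+j\le r$, summation against $\zeta^{-\mu r}$ retains only the ones with $i-j\equiv r$ modulo $2r+1$. This leaves $z^r$, whose coefficient is $W$, and proves \eqref{Wt}.

For $\Omega\in2\pi\mathbb N$ put $U_{a,k,\mu}=kU_a+\theta_\mu/\Omega$. With $\tau$ fixed and $H=H_{Q,a,k}$, uniform continuity gives
\[
\sum_\mu c_\mu e^{\ii\Omega U_{a,k,\mu}}H(y+U_{a,k,\mu})=e^{\ii\Omega kU_a}\,\widetilde W\,H(y+kU_a)+o(1)\qquad(\Omega\to\infty),
\]
uniformly in $(\bs x',y)$. Since $U_a$ is an integer wherever $W\ne0$, we have $e^{\ii\Omega kU_a}W=W$ everywhere. Hence $|e^{\ii\Omega kU_a}\widetilde W-W|=|\widetilde W-W|$.

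Choose first $\tau$ small and then $\Omega$ large. Substitute in \eqref{exact}, write $e^{\ii\Omega U}=e^{-\ii\Omega y}e^{\ii\Omega(y+U)}$, and take real parts. We find that $\re W\,\mathbf 1_Q$ is approximated as closely as we wish, uniformly on $[0,1]^r\times\R$, by
\begin{equation}\label{sum}
\sum_{a,k,\mu}\ \sum_{j=1}^2b_{a,j}(y)\,K^j_{Q,a,k,\mu}\big(y+U_{a,k,\mu}(\bs x')\big).
\end{equation}
Here $b_{a,1}(y)=\chi_a(y)\cos\Omega y$ and $b_{a,2}(y)=\chi_a(y)\sin\Omega y$, while $K^1$ and $K^2$ are the real and imaginary parts of $t\mapsto c_\mu e^{\ii\Omega t}H_{Q,a,k}(t)$. All these functions are bounded and uniformly continuous.

\smallskip
\emph{Step 3: flattening.} Each $U_{a,k,\mu}$ is a sum of continuous nondecreasing univariate functions. Replace each of these by a Bernstein polynomial of high degree plus a small positive multiple of $\id$, keeping the same notation. This changes \eqref{sum} uniformly by as little as we wish. Now put
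\[
y=x_d/\rho,\qquad\Phi_{a,k,\mu}(\bs x)=x_d+\rho\,U_{a,k,\mu}(\bs x').
\]
Multiply \eqref{sum} by $G(x_d)$, and replace this factor by $G(\Phi_{a,k,\mu})$ in each term. For small $\rho>0$ the error is small and the maps $\Phi_{a,k,\mu}$ are $\eta$-flat. Fix such a $\rho$.

Every term now has the form $b_{a,j}(x_d/\rho)\,F(\Phi_{a,k,\mu})$ with $F\in C(\R)$. Approximate $b_{a,j}(\cdot/\rho)$ on $[0,1]$ by a polynomial $\tilde b_{a,j}$. As in \eqref{quot}, a difference quotient of a primitive of $F$ then approximates the term by an element of
\[
\Sigma\big(\Phi_{a,k,\mu},\ \Phi_{a,k,\mu}+\tau'\tilde b_{a,j}(x_d)\big).
\]
For small $\tau'$ the new maps are still $\eta$-flat. There are $2d(2d-1)$ triples $(a,k,\mu)$, and each uses three maps, which do not depend on $(Q,G)$.
\end{proof}

\subsection{Construction of outer functions}
It remains to pass from a partition of unity to an arbitrary target.

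\begin{lemma}\label{outer}
Let $h=1/J$, and let $E$ be a finite family in $C(X)$ with $\sum_{w\in E}w=1$ and $\sum_{w\in E}|w|\le C$. Suppose that each $w\in E$ vanishes at distance more than $h$ from some $\bs x_w\in X$, and that
\[
\dist\big(w,\Sigma(\Psi_1,\dots,\Psi_N)\big)<h/|E|
\]
for given continuous maps $\Psi_q$. Then for each $f\in C(X)$ there are polynomials $g_q$, depending linearly on the samples $f(\bs0)$ and $f(\bs x_w)$, such that $\|f-\sum_qg_q\circ\Psi_q\|_\infty\le(C+1)\,\omega_f(h)$.
\end{lemma}

\begin{proof}
By the Weierstrass theorem, there are $\widetilde w\in\Sigma(\Psi_1,\dots,\Psi_N)$ with polynomial outer functions and $\|w-\widetilde w\|_\infty<h/|E|$. Put
\[
f_N=f(\bs0)+\sum_{w\in E}\big(f(\bs x_w)-f(\bs0)\big)\,\widetilde w.
\]
This has the required form, and
\[
f-f_N=\sum_{w\in E}\big(f-f(\bs x_w)\big)w+\sum_{w\in E}\big(f(\bs x_w)-f(\bs0)\big)(w-\widetilde w).
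\]
The first sum is bounded by $C\omega_f(h)$, and the second by $h\,\omega_f(1)\le\omega_f(h)$.
\end{proof}

\section{Main approximation results and size of the outer functions}\label{S4}

We now combine the constructions of Section \ref{S3}, and then show that large outer functions are unavoidable.

\subsection{Main results}
\begin{theorem}\label{main1}
Let $d\ge2$ and $\eta\in(0,1)$, and let $\lambda_1,\dots,\lambda_d$ be positive and rationally independent with sum $1$. There are polynomials $\psi_1,\psi_2,\dots$ satisfying
\[
\psi_q(0)=0,\qquad\psi_q(1)=1,\qquad\|\psi_q-\id\|_*<\eta
\]
with the following property. For every $c\in(0,1)$, every $N\ge N_0(d,\bs\lambda,c)$ and every $f\in C([0,1]^d)$, there are polynomials $g_1,\dots,g_N$, depending linearly on finitely many values of $f$, such that
\begin{equation}\label{rate}
\Big\|f-\sum_{q=1}^Ng_q\circ\sum_{p=1}^d\lambda_p\psi_q(x_p)\Big\|_\infty\le C\,\omega_f(h_N),\qquad h_N=\exp\big(-e^{c\sqrt{\ln N\ln\ln N}}\big),
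\end{equation}
where $C=C(d,\bs\lambda)$. Under the H\"older condition in \eqref{old}, the error is at most $C\,d^{\alpha/2}c_\alpha h_N^\alpha$.
\end{theorem}

\begin{proof}
For $s\ge1$ let $J_s=B^{s!}-1\ge e^{s!}$. Apply Lemma \ref{pou} with $J=J_s$, and let $E_s$ consist of the pieces of $w_0,\dots,w_d$ on the individual hypercubes of their levels. Each level has at most $B^{s!}$ intervals, so $\kappa(E_s)\le C_0R(B^{s!})$.

Apply Definition \ref{cost} with $\psi=\id$ and $\mathcal G=\{1\}$. We obtain a block of $\kappa(E_s)$ polynomials, arbitrarily close to $\id$, whose maps $L\psi_q$ satisfy the hypotheses of Lemma \ref{outer} with $E=E_s$, $h=1/J_s$ and $C=C_0$. Replacing $\psi_q$ by
\[
\frac{\psi_q-\psi_q(0)}{\psi_q(1)-\psi_q(0)}
\]
does not change the space $\Sigma$, and the new polynomials are within $\eta$ of $\id$ if the old ones were close enough. List the normalized blocks one after another, for $s=1,2,\dots$. This defines the sequence $(\psi_q)$.

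By Corollary \ref{growth}, the total length $N_s$ of the first $s$ blocks satisfies $\ln N_s\le\frac12s^2\ln s+O(s^2)$. Fix $c'\in(c,1)$ and, given $N$, take $s=\lfloor2c'\sqrt{\ln N/\ln\ln N}\rfloor$. As $N\to\infty$ we have $\ln s\sim\frac12\ln\ln N$, and therefore
\[
\tfrac12s^2\ln s\sim(c')^2\ln N,\qquad\ln s!\sim s\ln s\sim c'\sqrt{\ln N\ln\ln N}.
\]
Thus $N_s\le N$ and $1/J_s\le e^{-s!}\le h_N$ for $N\ge N_0(d,\bs\lambda,c)$. Use Lemma \ref{outer} on the $s$-th block and set the other $g_q$ equal to zero. This gives \eqref{rate} with $C=C_0+1$. For H\"older $f$, use $\omega_f(h)\le c_\alpha(\sqrt d\,h)^\alpha$.
\end{proof}

\begin{theorem}\label{main2}
Let $d\ge2$ and $N=6d^2(2d-1)$. For all $h,\eta\in(0,1)$ there are maps $\Psi_q(\bs x)=\sum_{p}\psi_{p,q}(x_p)$, $1\le q\le N$, which are $\eta$-flat in the sense of \eqref{flat} and have the following property. For every $f\in C([0,1]^d)$ there are polynomials $g_1,\dots,g_N$, depending linearly on finitely many values of $f$, such that
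\[
\Big\|f-\sum_{q=1}^Ng_q\circ\Psi_q\Big\|_\infty\le2^d\,\omega_f(h).
\]
\end{theorem}

\begin{proof}
Decreasing $h$, we may assume that $h=1/J$. The hat functions $G_i(t)=\max\{0,1-|Jt-i|\}$, $0\le i\le J$, sum to $1$ on $[0,1]$. Let $E$ consist of the continuous functions
\[
d^{-1}\re W_l(\bs x')\,\mathbf 1_Q(\bs x')\,G_i(x_d),
\]
where $0\le l<d$, $Q$ is a box of level $l$, and $0\le i\le J$. By \eqref{W}, their sum is $1$ and the sum of their absolute values is at most $2^{d-1}$. Each vanishes at distance more than $h$ from a point of $Q\times\{ih\}$. Apply Theorem \ref{fixed} with $\varepsilon=h/|E|$ at each of the $d$ levels, and then Lemma \ref{outer}.
\end{proof}

We add some comments on these results.
\begin{itemize}
\item[(i)] By \eqref{cauchy}, the inner functions in Theorem \ref{main1} satisfy $|\psi_q'-1|<\eta$ and $|\psi_q^{(k)}|<k!\,\eta$ on $[0,1]$ for all $q$ and all $k\ge2$. They have neither flat nor steep parts.
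\smallskip
\item[(ii)] As in \cite{SCTW}, they can be generated by translating one function. Let $\beta$ be smooth, supported in $(-\frac12,\frac32)$ and equal to $1$ on $[0,1]$, and put
\[
\phi(x)=x+\sum_{q\ge1}\beta(x-2q)\,(\psi_q-\id)(x-2q).
\]
Each derivative of $\phi-\id$ is $O(\eta)$ on $\R$, and $\phi(x+2q)=\psi_q(x)+2q$ on $[0,1]$. The intervals $[2q,2q+1]$ are disjoint, so the approximant in \eqref{rate} equals $\sum_{q\le N}g\big(\sum_p\lambda_p\phi(x_p+2q)\big)$ with a single smooth $g$.
\smallskip
\item[(iii)] The maps of \cite{SCTW} also tend to $x_d$ as the accuracy improves, but only in the uniform norm. In Theorem \ref{main2} the convergence can be taken in every $C^k$. Since $\partial_d\Psi_q>1-\eta$, this is not an effect of rescaling the maps: their level sets are nearly parallel hyperplanes.
\smallskip
\item[(iv)] By \cite{VH}, applied on a two-dimensional face of the cube, the maps in Theorem \ref{main2} must depend on $h$. Theorem \ref{main2} shows in turn that this non-density has no uniform quantitative form. Bounds on the number of maps and on all their derivatives, together with a lower bound on their gradients, imply no positive lower bound for the error on a H\"older ball.
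\end{itemize}

\subsection{Size of the outer functions}
The following estimate is a quantitative form of the oscillation argument of Kaufman \cite{Kau}. It holds for any number of summands.

\begin{proposition}\label{price}
Let $0<\alpha\le1$, $k\in\mathbb N$ and $M\ge1$. There are $\varepsilon_0,c_0>0$, depending only on $d,\alpha,k,M$, such that for each $\varepsilon\in(0,\varepsilon_0)$ some $\alpha$-H\"older function $f$ with $c_\alpha\le2$ has the following property. If $\|\Psi_q\|_{C^{k+1}(X)}\le M$, $\partial_d\Psi_q\ge1/M$ and $g_q\in C(\R)$ for $1\le q\le N$, then
\[
\Big\|f-\sum_{q=1}^Ng_q\circ\Psi_q\Big\|_\infty\le\varepsilon\quad\Longrightarrow\quad\sum_{q=1}^N\|g_q\circ\Psi_q\|_\infty\ge c_0\,\varepsilon^{1-k/\alpha}.
\]
\end{proposition}

\begin{proof}
Let $\Omega=(8\varepsilon)^{-1/\alpha}$ and $f(\bs x)=8\varepsilon\cos\Omega x_1$, whose H\"older constant is at most $2$. Fix $\varphi\ge0$ in $C_c^\infty((0,1)^d)$ with integral $1$. The vector field $\partial_1-(\partial_1\Psi_q/\partial_d\Psi_q)\,\partial_d$ annihilates $g\circ\Psi_q$ for $g\in C^1$, and multiplies $e^{\ii\Omega x_1}$ by $\ii\Omega$. Its coefficients are bounded in $C^k$. Integrating by parts $k$ times along it gives
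\[
\Big|\int_X\varphi\,(g\circ\Psi_q)\,e^{\ii\Omega x_1}\,d\bs x\Big|\le C_1\Omega^{-k}\|g\circ\Psi_q\|_\infty,\qquad C_1=C_1(d,k,M).
\]
By approximation this holds for continuous $g$. For small $\varepsilon$, the Riemann--Lebesgue lemma gives $\int\varphi f\cos\Omega x_1\,d\bs x\ge2\varepsilon$. Hence $2\varepsilon\le\varepsilon+C_1\Omega^{-k}\sum_q\|g_q\circ\Psi_q\|_\infty$, which is the claim.
\end{proof}

The maps in Theorems \ref{main1} and \ref{main2} satisfy these hypotheses for every $k$, with $M$ independent of the accuracy. So, in the worst case, the total size of the outer functions exceeds every power of $1/\varepsilon$, however they are chosen.

\subsection{Concluding remarks}
Irregular Kolmogorov maps are necessary for exact representation, but they are not necessary for fast approximation with few summands. The irregularity can be moved entirely to the outer functions.

This is a statement about approximation power, and it does not provide a practical algorithm. The outer functions of \cite{SCTW} are given in closed form and are bounded by $\|f\|_\infty/N$. Ours are necessarily large, they involve successively chosen small parameters, and we have not estimated their degrees or the threshold $N_0$.

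We do not claim that the rate \eqref{rate} or the number $6d^2(2d-1)$ is optimal. In particular, we do not know whether a bounded number of summands can give arbitrary accuracy in the form \eqref{Lor} with all $\psi_q$ close to the identity.

\end{document}
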